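\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{min}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf On the Connectivity of Unions of Random Graphs:\\
A Proof by Complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for multi-agent systems require the communication links that
appear during a window of time to form a connected graph. For
Erd\H{o}s-R\'{e}nyi communication graphs, Hale gave a window length after which
the expected algebraic connectivity of the union reaches the minimum among
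connected graphs, together with a lower bound on the probability that the union
is connected. His proofs use moments of random Laplacians, an inequality for
order statistics, and the Paley-Zygmund inequality. This paper gives short,
self-contained proofs of both theorems that use none of these tools. The first
proof pairs each graph with its complement. The second asks that each node have
a neighbor with a smaller index. Both proofs give stronger statements than the
originals, as we illustrate numerically.
\end{abstract}

\section{Introduction}
When agents communicate over unreliable channels, their network may be
disconnected at every single instant. Analyses of consensus and distributed
optimization therefore often assume only that the union of several consecutive
communication graphs is connected \cite{jadbabaie03,mesbahi10}. If these graphs
are random, one would like to know how many of them are enough.

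Hale \cite{hale17} studied this question for a union of $N$
Erd\H{o}s-R\'{e}nyi graphs on a fixed number of nodes, and gave two main
results. The first \cite[Theorem 2]{hale17} is an explicit $N_{min}$ such that,
for $N \geq N_{min}$, the expected algebraic connectivity of the union is at
least the minimum among connected graphs. The second \cite[Theorem 3]{hale17}
bounds the probability of connectedness for the same values of $N$. The proofs
start from matrix-valued moments of the Laplacian and convert them into moments
of its eigenvalues. They then apply the order statistic bound of Arnold and
Groeneveld \cite{arnold79}, solve a quadratic inequality, and invoke the
Paley-Zygmund inequality. Bjorkman, Hale, Lamkin, Robinson, and Thompson
\cite{bjorkman19} later treated random subgraphs of a general graph, again
through moments, order statistics, and the Paley-Zygmund inequality. Another
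approach to algebraic connectivity, which is much sharper for large networks,
rests on the matrix Chernoff inequality \cite[Section 5.3]{tropp15}.

This paper proves both of Hale's theorems from two elementary observations.
First, a graph with edge probability $1/2$ is exactly as likely as its
complement, and on five or more nodes the complement of a disconnected graph has
enough algebraic connectivity for both of them. Second, a graph is connected if
every node but the first has a neighbor with a smaller index, and the
probability that this fails is at most a geometric series.

The ingredients are classical, and our contribution is to show that they
suffice. Lemma~\ref{lem:common} below is the usual argument behind Dobrushin's
coefficient of ergodicity \cite{seneta81}; see \cite{marsli} for uses of such
coefficients with Laplacians. Lemma~\ref{lem:pair} is a weak form of the
theorem of Einollahzadeh and Karkhaneei \cite{einollahzadeh21}, recently
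reproved by Li and Ji \cite{li26}, that the algebraic connectivities of a graph
and its complement sum to at least $1$. We do not use that theorem. We need only
its well-known easy case, in which one of the two graphs is disconnected (see,
e.g., \cite{ashraf14}), and we prove that case here. The criterion involving
smaller indices is folklore.

Section~\ref{sec:review} fixes notation and states the two problems, and
Section~\ref{sec:complement} proves two lemmas about deterministic graphs.
Section~\ref{sec:main} contains the main results, Section~\ref{sec:numerical}
compares them numerically with those of \cite{hale17}, and
Section~\ref{sec:conclusion} concludes.

\section{Graph Theory Background and Problem Statements} \label{sec:review}

\subsection{Basic Graph Theory}
All graphs are simple and undirected, with node set $\{1,\ldots,n\}$. We take
$n \geq 3$, since for $n = 2$ the threshold $N_{min}$ of \cite{hale17} is
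infinite and there is nothing to prove. The complement of $G$ is written
$\overline{G}$, and $B(i)$ denotes the set consisting of node $i$ and its
neighbors. The Laplacian $L$ of $G$ is the symmetric matrix given by
\[
(Lx)_i = \sum_{j \in B(i)} (x_i - x_j).
\]
It is positive semidefinite, and its kernel contains the vector of ones, $\one$.

\begin{definition} (From \cite{fiedler73})
The \emph{algebraic connectivity} of $G = (V,E)$ is the second smallest
eigenvalue of $L$, namely
\begin{equation} \label{eq:rayleigh}
\lambda_2(G) = \min_{x \perp \one,\ x \neq 0}
\frac{\sum_{\{i,j\} \in E} (x_i - x_j)^2}{\sum_i x_i^2}.
\end{equation}
Its minimum over all connected graphs on $n$ nodes is denoted $\lmin$.
\hfill $\triangle$
\end{definition}

Equation~\eqref{eq:rayleigh} shows that deleting edges cannot increase
$\lambda_2$. Applied to the path $1,2,\ldots,n$ with $x_i = i - (n+1)/2$, it
also gives
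\begin{equation} \label{eq:lmin}
\lmin \leq \frac{n-1}{n(n^2-1)/12} = \frac{12}{n(n+1)}.
\end{equation}
The exact value is $\lmin = 2(1 - \cos\frac{\pi}{n})$ \cite{fiedler73}, but our
proofs use only Equation~\eqref{eq:lmin}.

\subsection{Random Graphs}
A graph has distribution $\mathcal{G}(n,p)$ if its possible edges are present
independently, each with probability $p$. Fix $p \in (0,1)$, set $q = 1-p$, and
let $U_N$ be the union of $N \geq 1$ independent graphs with this distribution.
An edge is missing from $U_N$ exactly when it is missing $N$ times, and distinct
edges remain independent. Thus $U_N$ has distribution $\mathcal{G}(n,\hat{p})$,
where
\[
\hat{q} := q^N \quad \textnormal{and} \quad \hat{p} := 1 - \hat{q}.
\]

\subsection{Problem Statements}
The following two problems were posed in \cite{hale17}.

\begin{problem} \label{prob:exp}
Give a condition on $N$ which ensures that $\E[\lambda_2(U_N)] \geq \lmin$.
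\hfill $\lozenge$
\end{problem}

\begin{problem} \label{prob:prob}
Give an explicit lower bound for $\P[\lambda_2(U_N) \geq \lmin]$.
\hfill $\lozenge$
\end{problem}

\section{Algebraic Connectivity of a Graph and Its Complement}
\label{sec:complement}
Our only spectral tool beyond Equation~\eqref{eq:rayleigh} comes from comparing
the extreme entries of an eigenvector.

\begin{lemma} \label{lem:common}
Every graph $G$ satisfies
$\lambda_2(G) \geq \min_{u \neq v} |B(u) \cap B(v)|$.
\end{lemma}
\emph{Proof:} Let $x \perp \one$ be an eigenvector for $\lambda_2(G)$, with
largest entry $x_u$ and smallest entry $x_v$. Then $x_u > x_v$, and
\[
\lambda_2(G)(x_u - x_v) = (Lx)_u - (Lx)_v
= \sum_{w \in B(u)} (x_u - x_w) + \sum_{w \in B(v)} (x_w - x_v).
\]
Every term on the right is non-negative, and the two terms belonging to each
$w \in B(u) \cap B(v)$ add up to $x_u - x_v$. \hfill $\blacksquare$

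\medskip
It follows that a graph and its complement reach $\lmin$ on average.

\begin{lemma} \label{lem:pair}
If $n \geq 5$, then every graph $G$ satisfies
$\lambda_2(G) + \lambda_2(\overline{G}) \geq 2\lmin$.
\end{lemma}
\emph{Proof:} If both graphs are connected, this holds by the definition of
$\lmin$. Otherwise we may assume by symmetry that $\overline{G}$ is
disconnected. Two nodes in different components of $\overline{G}$ are adjacent
in $G$, and two nodes in the same component are both adjacent in $G$ to any node
of another component. Hence $\lambda_2(G) \geq 1$ by Lemma~\ref{lem:common},
while $2\lmin \leq 4/5$ by Equation~\eqref{eq:lmin}. \hfill $\blacksquare$

\section{Connectivity of Unions of Random Graphs} \label{sec:main}
We first compare the threshold of \cite{hale17} with a simpler one, and then
solve the two problems.

\subsection{Thresholds for the Number of Graphs}
The threshold in \cite{hale17} is
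\[
N_{min} := \frac{\log \rho_n}{\log q}, \qquad
\rho_n := \frac{4n^2 + 4n\cos\frac{\pi}{n} - \tau(n) - 8n}{6n^2 - 8n},
\]
where, writing $\delta = 1 - \cos\frac{\pi}{n}$,
\[
\tau(n) := \big(16n^2(n-2)\delta + 32n(2-n)\delta^2 + 4n^2(n-2)^2\big)^{1/2}.
\]
Ours is
\[
N_0 := \frac{\log q_0}{\log q}, \qquad
q_0 := \begin{cases} 2/5 & n \in \{3,4\} \\ 1/2 & n \geq 5. \end{cases}
\]
Thus $N \geq N_{min}$ means $\hat{q} \leq \rho_n$, and $N \geq N_0$ means
$\hat{q} \leq q_0$. The next lemma shows that $N_0 < N_{min}$. Its only role is
to recover the statements of \cite{hale17} from ours.

\begin{lemma} \label{lem:threshold}
We have $0 < \rho_n \leq n/(3n-4)$ and $\rho_n < q_0$.
\end{lemma}
\emph{Proof:} Since $0 < \delta \leq 1/2$ and
$\tau(n)^2 = 4n^2(n-2)^2 + 16n(n-2)\delta(n - 2\delta)$, we have
\[
2n(n-2) \leq \tau(n) \leq 2n(n-2) + 4n\delta.
\]
The numerator of $\rho_n$ therefore lies between $2n^2 - 8n\delta > 0$ and
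$2n^2$, which gives the first claim. The second follows for $n \geq 5$ because
$n/(3n-4) < 1/2$. Finally, $\rho_3 = (18 - \sqrt{84})/30 < 9/30$ and
$\rho_4 = (32 + 8\sqrt{2} - \sqrt{384})/64 < 25/64$ are both below $2/5$.
\hfill $\blacksquare$

\subsection{Solutions to Problems~\ref{prob:exp} and \ref{prob:prob}}
Our first result contains \cite[Theorem 2]{hale17}.

\begin{theorem} \label{thm:exp} \emph{(Solution to Problem~\ref{prob:exp})}
If $N \geq N_0$, and in particular if $N \geq N_{min}$, then
\[
\E[\lambda_2(U_N)] \geq \lmin.
\]
\end{theorem}
\emph{Proof:} Let $n \geq 5$, so that $\hat{p} \geq 1/2$. Keep each edge of
$U_N$ independently with probability $1/(2\hat{p})$. The resulting subgraph $H$
has distribution $\mathcal{G}(n,1/2)$, and so does $\overline{H}$. By
Lemma~\ref{lem:pair},
\[
\E[\lambda_2(U_N)] \geq \E[\lambda_2(H)]
= \tfrac{1}{2}\,\E\big[\lambda_2(H) + \lambda_2(\overline{H})\big] \geq \lmin.
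\]

Now let $n \in \{3,4\}$, so that $\hat{p} \geq 3/5$. By Lemma~\ref{lem:common},
$\lambda_2$ is at least the number of nodes that are adjacent to all others.
Hence $\E[\lambda_2(U_N)] \geq n\hat{p}^{\,n-1}$. This is at least $27/25 > 1$
for $n = 3$ and at least $108/125 > 3/5$ for $n = 4$, so it exceeds $\lmin$ by
Equation~\eqref{eq:lmin}. \hfill $\blacksquare$

\medskip
Our second result contains \cite[Theorem 3]{hale17}, whose lower bound is the
right-hand side of Equation~\eqref{eq:hale}.

\begin{theorem} \label{thm:prob} \emph{(Solution to Problem~\ref{prob:prob})}
For every $N \geq 1$,
\begin{equation} \label{eq:prob}
\P[\lambda_2(U_N) \geq \lmin] \geq 1 - \frac{\hat{q}}{\hat{p}}.
\end{equation}
If $N \geq N_{min}$, then moreover
\begin{equation} \label{eq:hale}
1 - \frac{\hat{q}}{\hat{p}} \geq
\left(1 - \frac{2\left(1 - \cos\frac{\pi}{n}\right)}{n\hat{p}}\right)^2
\frac{\big(n\hat{p} - \sqrt{2n(n-2)\hat{p}\hat{q}}\big)^2}
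{n(n-2)\hat{p}^2 + 2n\hat{p}}.
\end{equation}
\end{theorem}
\emph{Proof:} If every node $k \geq 2$ has a neighbor with a smaller index, then
every node has a path to node $1$. In that case $U_N$ is connected, and so
$\lambda_2(U_N) \geq \lmin$. Node $k$ lacks such a neighbor with probability
$\hat{q}^{\,k-1}$. Since $\sum_{k \geq 2} \hat{q}^{\,k-1} = \hat{q}/\hat{p}$,
the union bound gives Equation~\eqref{eq:prob}.

For Equation~\eqref{eq:hale}, put $r = \hat{q}/\hat{p}$ and $c = 2(n-2)/n$. By
Lemma~\ref{lem:threshold} we have $\hat{q} \leq n/(3n-4)$, which says that
$cr \leq 1$. We also have $\hat{q} \leq q_0$, which gives $r \leq 2/3 = c$ for
$n = 3$ and $r \leq 1 \leq c$ for $n \geq 4$. Thus $r \leq \sqrt{cr} \leq 1$.
The first factor on the right of Equation~\eqref{eq:hale} is at most $1$,
because $0 < 2(1 - \cos\frac{\pi}{n}) \leq 1 \leq n\hat{p}$. The denominator of
the second factor equals $n^2\hat{p}^2 + 2n\hat{p}\hat{q} \geq n^2\hat{p}^2$.
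The right-hand side is therefore at most
$(1 - \sqrt{cr})^2 \leq 1 - \sqrt{cr} \leq 1 - r$. \hfill $\blacksquare$

\medskip
This also closes a small gap in the original proof. There, the Paley-Zygmund
inequality produces the factor $(1 - \lmin/\E[\lambda_2])^2$, in which
$\E[\lambda_2]$ is replaced by its upper bound $n\hat{p}$. That replacement
increases the factor, so it needs further justification.
Theorem~\ref{thm:prob} shows that the bound is nonetheless true as stated.

\section{Numerical Results} \label{sec:numerical}
The values in this section are illustrations and play no part in the proofs.

\subsection{Numerical Results for Problem~\ref{prob:exp}}
As $n$ grows, $N_{min}$ tends to $-\log 3/\log q$, whereas
$N_0 = -\log 2/\log q$ for all $n \geq 5$. For large networks,
Theorem~\ref{thm:exp} thus asks for about $37\%$ fewer graphs, as shown in
Table~\ref{tab:exp}.

\begin{table}[htbp]
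\centering
\begin{tabular}{|c|c|c|c|c|} \hline
$p$ & $0.1$ & $0.01$ & $0.001$ & $0.0001$ \\ \hline\hline
$\lim_{n \to \infty} N_{min}$ & $11$ & $110$ & $1{,}099$ & $10{,}986$ \\ \hline
$N_0$ for $n \geq 5$ & $7$ & $69$ & $693$ & $6{,}932$ \\ \hline
\end{tabular}
\caption{The two thresholds, rounded up}
\label{tab:exp}
\end{table}

\subsection{Numerical Results for Problem~\ref{prob:prob}}
Table~\ref{tab:prob} evaluates both sides of Equation~\eqref{eq:hale} for
parameters used in \cite{hale17}. The failure probability allowed by
Equation~\eqref{eq:prob} is of order $\hat{q}$, while that allowed by the
earlier bound is of order at least $\sqrt{\hat{q}}$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|} \hline
$p$ & $0.05$ & $0.10$ & $0.15$ & $0.20$ \\ \hline\hline
\cite[Theorem 3]{hale17} & $0.359$ & $0.810$ & $0.953$ & $0.989$ \\ \hline
Equation~\eqref{eq:prob} & $0.9166$ & $0.9948$ & $0.9997$ & $0.99998$ \\ \hline
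\end{tabular}
\caption{Lower bounds on the probability that $U_N$ is connected, for
$n = N = 50$}
\label{tab:prob}
\end{table}

\section{Conclusion} \label{sec:conclusion}
We obtained both main theorems of \cite{hale17}, with a smaller threshold and a
larger probability bound, from complementation and a geometric series. The
intermediate estimates of \cite{hale17} for the mean and variance of $\lambda_2$
are bypassed rather than reproved. Like $N_{min}$, the threshold $N_0$ is
conservative for large networks, which are already likely to be connected when
$\hat{p}$ is a suitable multiple of $(\log n)/n$ \cite[Section 5.3]{tropp15}.
Both proofs use the independence of different links, and it would be useful to
have equally short arguments for links whose failures are correlated.

\end{document}
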